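# ONE NUMBER AND ONE PLAYER: TIGHT RATES AND UNILATERAL ACCELERATION FOR SMALL-STEP LINEAR OPTIMIZERS IN CONVEX-CONCAVE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum methods for minimax optimization are usually analyzed one algorithm at a time. We treat all linear time-invariant first-order methods with exponentially fading memory and nonnegative long-run gradient weights, on unconstrained $L$-smooth convex-concave problems with a saddle point. The players may use different optimizers and may move simultaneously or in turn. One number computed from the coefficients, the *lead* $\lambda$, decides whether the squared gradient norm can decay at the rate $O(1/T)$. If $\lambda\le0$, no stepsize gives this rate. If $\lambda>0$, every stepsize $\eta\le c\lambda/L$ gives the tight last-iterate rate $\Theta(1/(\lambda\eta^2T))$, where $c$ depends only on size bounds for the method. The same stepsizes give linear convergence on strongly-convex-strongly-concave problems. We then show that one additional negative momentum buffer with a decay schedule, held by *only one player*, accelerates every method with $\lambda>0$ to the optimal rate $O(1/T^2)$. In particular, one player can enforce the optimal rate against an opponent that uses positive momentum or delayed gradients. For this, the player needs a bound on the opponent's memory, and the stepsize must be a sufficiently small constant multiple of $1/L$.

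## 1 INTRODUCTION

Adversarial training and the training of generative adversarial networks lead to minimax problems

$$\min_x\max_y\; f(x,y).\tag{1}$$

Gradient descent-ascent (GDA) does not solve (1) even for $f(x,y)=xy$. One repair, proposed by Gidel et al. (2019), is to let the players alternate and to give them a negative momentum parameter $\beta$. Shugart et al. (2026) proved that the resulting method, AltGDA-NeMo, converges on all smooth convex-concave objectives for one choice of parameters. Anonymous (2026) extended the guarantee to all stepsizes $\eta_0$ with $0<\eta_0L\le-\beta\le\frac12$, and found the tight best-iterate rate $\Theta(1/(|\beta|\eta_0^2T))$ for the squared gradient norm. Both proofs rest on certificates computed for this particular recursion.

The latter work raises two broader questions. It suggests that the benefit of negative momentum should carry over to the many optimizers built from momentum buffers. It also asks, following Shugart et al. (2026), whether AltGDA-NeMo can be accelerated to the optimal rate $O(1/T^2)$.

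We answer the first question for linear optimizers by an exact criterion. The factor $|\beta|$ above turns out to be an instance of a quantity that every such method has. This quantity, the *lead*, measures how far ahead the players see each other, and only the sum over the two players matters. One player can therefore make up for the lag of the other. This observation also gives a positive answer to the second question in a strong form: one player can do all the accelerating, by means of one additional buffer.

Our results concern the class of methods in Definition 3.1, on unconstrained smooth convex-concave problems with a saddle point.

- **A criterion.** A method has a stepsize at which it guarantees the rate $O(1/T)$ if and only if its lead $\lambda$ is positive. In that case, for $\eta\le c\lambda/L$, the last iterate satisfies $\|\nabla f\|^2=O(1/(\lambda\eta^2T))$, and this is tight in $\lambda$, $\eta$ and $T$. For the sum of the squared gradient norms, we find the exact leading constant as $\eta L\to0$. With an admissible $\eta=\Theta(1/L)$, the strongly-convex-strongly-concave complexity is of optimal order.
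- **Acceleration by one player.** In the same stepsize range, every method with $\lambda>0$ attains $O(1/T^2)$ at all times $T$ once one player subtracts a small multiple of a running average of its past steps. With two buffers, one player obtains this rate against any opponent that applies a fading-memory linear filter to its gradients, given a bound on that filter and a small enough stepsize.
- **A rigidity lemma.** The monotonicity gap between two points controls $\nabla f$ on the whole rectangle that they span. This lets us move lag from one player to the other without any smoothness of the Hessian.

The proofs use no computer assistance. The constant $c$ does not depend on $f$, the dimension or $T$, but we do not compute it. Our results thus complement the explicit parameter region of Anonymous (2026) and do not contain all of it.

## 2 RELATED WORKS

**Convergence conditions on bilinear problems** Gidel et al. (2019) analyzed negative momentum on bilinear games, including its use by one player only. Zhang & Yu (2020) derived exact bilinear convergence conditions for several families of methods. For their method Alex-GDA with extrapolation parameters $\gamma,\delta$, Lee et al. (2024) obtained the bilinear condition $\gamma+\delta>2$, while their nonlinear guarantee assumes $\gamma,\delta>1$. Xue & Bailey (2026) transfer guarantees from scalar bilinear games to network zero-sum games. Expansions in the stepsize also underlie the continuous-time models of Lu (2022) and Feng et al. (2025). The lead is the first damping coefficient in such an expansion for $f=xy$. Our contribution is that it governs the discrete method globally, on every smooth convex-concave objective.

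**Guarantees for nonlinear objectives** The closest results are those of Shugart et al. (2026) and Anonymous (2026) described above. Extrapolation by one player is the basis of primal-dual methods (Chambolle & Pock, 2011; Hamedani & Aybat, 2021). Last-iterate rates $O(1/T)$ are known for the extragradient and optimistic gradient methods (Golowich et al., 2020a;b; Gorbunov et al., 2022; Cai et al., 2022). From Golowich et al. we take the plan of combining a best-iterate bound with approximate monotonicity of the gradient norm. Our core sequence is the virtual iterate familiar from analyses of momentum and delays (Ghadimi et al., 2015; Mania et al., 2017).

**Acceleration** Yoon & Ryu (2021) obtained the rate $O(1/T^2)$ by anchoring and proved it optimal. Other mechanisms include Nesterov-type momentum (Boţ et al., 2025), moving anchors (Alcala et al., 2023) and dual anchoring (Yoon et al., 2024). These methods treat both players alike. Our buffer has a Nesterov-type schedule and can be read as a moving anchor, so it belongs to this line of work. What is new is that a buffer on one side suffices, for every method of positive lead.

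## 3 PRELIMINARIES

### 3.1 Notations

The variable $z=(x,y)$ ranges over a product $\mathcal H\times\mathcal K$ of real Hilbert spaces, and $F=(\nabla_xf,-\nabla_yf)$. A vector $m\in\mathcal H$ is identified with $(m,0)$. For a sequence $a$, we write $\Delta a_k=a_{k+1}-a_k$.

A *playerwise scalar* is a pair of reals $B=(b,b')$, acting by $B(x,y)=(bx,b'y)$. Its size is $|B|=\max\{|b|,|b'|\}$ and its *swap* is $B^\dagger=(b',b)$. A real number $b$ is identified with $(b,b)$.

### 3.2 Problem setting

The following assumptions hold throughout.

**Assumption 1** (Convex-concavity)**.** The function $f$ is convex in $x$ and concave in $y$. We call it *$\mu$-SC-SC* if both properties hold strongly with modulus $\mu>0$.

**Assumption 2** (Smoothness)**.** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Attainability)**.** There is a saddle point $z_*$. We put $R=\|z_0-z_*\|$.

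### 3.3 Linear methods and their lead

Fix an integer $\nu\ge1$ and reals $M\ge1$ and $\rho\in(0,1)$.

**Definition 3.1.** A *linear method* is given by two families of playerwise scalars:

- weights $\Pi^i=(\pi_i,\pi_i')$, for $1\le i\le\nu$, with nonnegative entries and $\sum_i\Pi^i=1$;
- coefficients $A^{il}_j$, for $1\le i,l\le\nu$ and $j\ge0$, with $|A_j^{il}|\le M\rho^j$.

With stepsize $\eta>0$, it generates a *core sequence* $z_k=(x_k,y_k)$ and *query sequences* $z_k^i=(x_k^i,y_k^i)$ by

$$s_k^i=-\eta F(z_k^i),\tag{2a}$$

$$z_k^i=z_k+\sum_{l=1}^{\nu}\sum_{j=0}^{k}A_j^{il}s_{k-j}^l,\tag{2b}$$

$$z_{k+1}=z_k+\sum_{i=1}^{\nu}\Pi^is_k^i.\tag{2c}$$

The core sequence gives each gradient its long-run weight immediately. The iterates of a momentum method are a query sequence; see Section 6. Implicit methods are allowed, since (2a)–(2b) is a contractive fixed-point equation when $\nu M\eta L<1$. We write $\hat z_k$ for the core sequence or any one of the query sequences.

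**Definition 3.2.** Let $A^i=(a_i,a_i')=\sum_l\sum_{j\ge0}A_j^{il}$. The *lead* of the method is

$$\lambda=\ell_x+\ell_y-1,\qquad\text{where}\quad \ell_x=\sum_i\pi_ia_i',\qquad \ell_y=\sum_i\pi_i'a_i.$$

If $F$ were constant, the minimizer would eventually evaluate its gradient with the opponent placed, on average, $\ell_x$ steps ahead of the core sequence. The number $\ell_y$ has the same meaning for the maximizer.

From now on, $c$ and $C$ denote positive constants that **depend only on $(\nu,M,\rho)$** and may change from line to line. The same convention applies to $\lesssim$ and $O(\cdot)$ in theorems and proofs. In particular, $|\lambda|\lesssim1$.

## 4 MAIN CONVERGENCE RESULTS

**Theorem 4.1.** *There are $c,C>0$ such that every linear method with $\lambda>0$ and $\eta L\le c\lambda$ satisfies*

$$\sum_{k=0}^\infty\|\nabla f(\hat z_k)\|^2\le\Big(1+\frac{C\eta L}{\lambda}\Big)\frac{R^2}{\lambda\eta^2},\qquad\quad \|\nabla f(\hat z_T)\|^2\le\frac{CR^2}{\lambda\eta^2T}\quad(T\ge1).$$

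*Moreover, $\hat z_k$ converges weakly to a saddle point.*

**Theorem 4.2.** *In the setting of Theorem 4.1, if $f$ is $\mu$-SC-SC, then*

$$\|\hat z_T-z_*\|^2\le2\Big(1-\frac{\eta\mu}{2}\Big)^TR^2.$$

For a fixed method and $\eta=c\lambda/L$, this gives the complexity $O((L/\mu)\log(1/\epsilon))$, which matches the lower bound of Zhang et al. (2022). The next theorem shows that the condition on $\lambda$ is necessary for the rate in Theorem 4.1, and that this rate is tight.

**Theorem 4.3.** *There is $c>0$ with the following property. Run a linear method of arbitrary lead on $f(x,y)=\sigma xy$ over $\mathbb R^2$, with $z_0\neq0$ and $0<\theta=\eta\sigma\le c$. Then*

$$\|\nabla f(\hat z_k)\|^2=\sigma^2R^2\exp\big(-\lambda\theta^2k+O(\theta+\theta^3k)\big).\tag{3}$$

*Consequently, the following hold for every fixed $\eta>0$ and $L>0$.*

1. *If $\lambda<0$, the iterates diverge for all sufficiently small $\sigma\in(0,L]$.*
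2. *If $\lambda=0$, then for each large $T$ some $\sigma\in(0,L]$ gives $\min_{k\le T}\|\nabla f(\hat z_k)\|^2\ge cR^2/(\eta^2T^{2/3})$.*
3. *If $\lambda>0$, then for each large $T$ some $\sigma\in(0,L]$ gives $\min_{k\le T}\|\nabla f(\hat z_k)\|^2\ge R^2/(3\lambda\eta^2T)$. In addition, $\sum_k\|\nabla f(\hat z_k)\|^2\to R^2/(\lambda\eta^2)$ as $\sigma\to0$.*

To accelerate a linear method, we give the minimizer a buffer $m_k\in\mathcal H$ with $m_0=0$. We keep (2b) and (2c), and replace (2a) by

$$s_k^i=-\eta F(z_k^i)-\alpha m_k,\qquad m_{k+1}=(1-\delta_k)m_k+\delta_k(x_{k+1}-x_k),\qquad\delta_k=\frac{K}{k+K}.\tag{4}$$

The buffer averages the past core steps of the minimizer and enters with the negative weight $-\alpha$. The update rule of the maximizer is unchanged, and no extra gradient is evaluated.

**Theorem 4.4.** *There are $c,C>0$ with the following property. Take a linear method with $\lambda>0$, numbers $\eta,\alpha>0$ with $\eta L+\sqrt\alpha\le c\lambda$, and an integer $K\ge\max\{2,C/\alpha\}$. Then the method modified by (4) satisfies, for all $T\ge1$,*

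$$\|\nabla f(\hat z_T)\|^2\le\frac{CK}{\alpha}\cdot\frac{R^2}{\eta^2T^2}.$$

The numbers $\eta L$, $\alpha$ and $K$ can be chosen to depend on the method alone. The bound is then a constant multiple of $L^2R^2/T^2$, which no deterministic first-order method improves in the dimension-free worst case (Yoon & Ryu, 2021).

**Remark 4.5.** Unequal stepsizes $\eta_x,\eta_y$ reduce to $\eta=1$ through the substitution $(x,y)=(\sqrt{\eta_x}\,x',\sqrt{\eta_y}\,y')$. The coefficients, and hence the lead, are unchanged. The upper bounds then hold in the new variables, with $\max\{\eta_x,\eta_y\}L$ in place of $\eta L$.

## 5 LYAPUNOV APPROACH FOR CONVERGENCE PROOFS

We use two potentials, one for the position and one for the velocity. This section states their properties and proves the geometric lemma behind the second. The remaining proofs are in Sections A–C.

### 5.1 Normalization

Replacing $f$ by $\eta f$ and translating, we assume $\eta=1$, $z_*=0$ and $f(0)=0$. The smoothness constant becomes $\theta=\eta L$. The modulus of strong convexity-concavity becomes $\bar\mu=\eta\mu\le\theta$, and we put $\bar\mu=0$ in the general case. We always work with (4), where $K\ge2$; the choice $\alpha=0$ recovers (2). Set

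$$\varepsilon=\theta+\sqrt\alpha,\qquad \kappa=\frac{\ell_x+\ell_y}2=\frac{1+\lambda}2,\qquad \chi=\frac{\ell_y-\ell_x}2,\qquad w_k=(u_k,v_k)=\Delta z_k.$$

For $k<0$, let $z_k=z_0$ and $s_k^i=w_k=m_k=0$. We measure the recent speed by

$$Q_k=\sum_i\|s_k^i\|^2+\alpha\|m_k\|^2,\qquad n_k^2=\sum_{j\le k}\rho^{k-j}Q_j,\qquad N_k^2=\sum_{j\in\mathbb Z}\rho^{|k-j|}Q_j.$$

Thus $n_k\le N_k$, and

$$n_j\le\rho^{-(k-j)/2}n_k\quad(j\le k),\qquad N_j\le\rho^{-|k-j|/2}N_k\quad(j,k\in\mathbb Z).\tag{5}$$

### 5.2 The position potential

Define

$$\mathcal E_k=\frac12\|z_k\|^2-\chi f(z_k)+\frac{\alpha K}{2(K-1)}\Big\|x_k-\frac{k+K-1}{K}m_k\Big\|^2.$$

The term $\chi f$ balances the two players. Along the trajectory, $f$ changes by about $\|v_k\|^2-\|u_k\|^2$ per step, so damping of one player can be exchanged for damping of the other.

**Proposition 5.1.** *If $\varepsilon\le c$, then for any lead $\lambda$ and all $k\ge0$,*

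$$\mathcal E_k-\mathcal E_{k+1}\ge\frac\lambda2\|w_k\|^2+\frac{\alpha}{4\delta_k}\|m_k\|^2+\frac{\bar\mu}2\|z_k\|^2-C\xi_k,\qquad \xi_k=\varepsilon n_k^2+\theta\rho^{2k}R^2.\tag{6}$$

*If also $f$ is bilinear and $\alpha=0$, then $\mathcal E_k-\mathcal E_{k+1}=\frac\lambda2\|w_k\|^2+O(\xi_k)$.*

**Corollary 5.2.** *If $\lambda>0$ and $\varepsilon\le c\lambda$, then*

$$\sup_k\|z_k\|\lesssim R,\qquad \sum_{k\ge0}N_k^2\lesssim\frac{R^2}\lambda,\qquad \alpha\sum_{k\ge0}\frac{\|m_k\|^2}{\delta_k}\lesssim R^2.$$

### 5.3 Rigidity on rectangles and the velocity potential

A last-iterate bound needs the same exchange one derivative higher. A Taylor expansion would involve third derivatives of $f$, which we do not control. The following lemma takes its place.

**Lemma 5.3.** *Let $f$ be convex-concave and $\theta$-smooth. For any points $z,z'$ and any playerwise scalar $B\in[0,1]^2$,*

$$\big\|F\big(z+B(z'-z)\big)-F(z)-B^\dagger\big(F(z')-F(z)\big)\big\|^2\le2\theta\,\langle F(z')-F(z),z'-z\rangle.$$

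*Proof.* Write $B=(b,b')$, $F(z)=(g,h)$, $F(z')=(g',h')$ and $(\bar x,\bar y)=z+B(z'-z)$. Put $\bar g=(1-b')g+b'g'$ and $\bar h=(1-b)h+bh'$, and define

$$\begin{aligned}
f_-&=(1-b')\big[f(z)+\langle g,\bar x-x\rangle\big]+b'\big[f(z')+\langle g',\bar x-x'\rangle\big],\\
f_+&=(1-b)\big[f(z)-\langle h,\bar y-y\rangle\big]+b\big[f(z')-\langle h',\bar y-y'\rangle\big].
\end{aligned}$$

For $d\in\mathcal H$, concavity in $y$ and then convexity in $x$ give

$$f(\bar x+d,\bar y)\ge(1-b')f(\bar x+d,y)+b'f(\bar x+d,y')\ge f_-+\langle\bar g,d\rangle.$$

The left side is at most $f(\bar x,\bar y)+\langle\nabla_xf(\bar x,\bar y),d\rangle+\frac\theta2\|d\|^2$. Optimizing over $d$ yields

$$\|\nabla_xf(\bar x,\bar y)-\bar g\|^2\le2\theta\big(f(\bar x,\bar y)-f_-\big).$$

Exchanging the players gives $\|{-\nabla_yf}(\bar x,\bar y)-\bar h\|^2\le2\theta(f_+-f(\bar x,\bar y))$. Hence the left side of the claim is at most $2\theta\psi(b,b')$, where $\psi=f_+-f_-\ge0$.

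The function $\psi$ is affine in each argument, so its maximum on $[0,1]^2$ is attained at a corner. It vanishes at $(0,0)$ and $(1,1)$. Its values at the other two corners are nonnegative, and substitution shows that their sum is $\langle g'-g,x'-x\rangle+\langle h'-h,y'-y\rangle$. □

The two corner inequalities $\psi\ge0$ are two-point inequalities of the kind used in convex-concave interpolation (Krivchenko et al., 2026). The swap in the lemma is the important feature: up to the monotonicity gap, each partial gradient responds only to the displacement of the *other* player. Applying the lemma to long chords of the trajectory gives the following.

**Proposition 5.4.** *If $\lambda>0$ and $\varepsilon\le c\lambda$, then for every $t\ge0$,*

$$\sup_{k\ge t}N_k^2+\alpha\sum_{k\ge t}\delta_k\|u_k-m_k\|^2\lesssim N_t^2.$$

## 6 THE LEAD OF PRACTICAL OPTIMIZERS

Suppose that each player passes its gradients through a filter:

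$$\begin{aligned}
\mathtt x_{k+1}&=\mathtt x_k+\sum_{j=0}^kr_ju_{k-j},&\qquad u_k&=-\eta\nabla_xf(\mathtt x_k,\mathtt y_k),\\
\mathtt y_{k+1}&=\mathtt y_k+\sum_{j=0}^kr'_jv_{k-j},& v_k&=\eta\nabla_yf(\mathtt x_{k+o},\mathtt y_k).
\end{aligned}\tag{7}$$

Here $o=0$ gives simultaneous updates and $o=1$ gives alternating updates. The filters $r,r'$ decay exponentially and each sums to $1$. Their *lags* are $\tau=\sum_jjr_j$ and $\tau'=\sum_jjr_j'$.

With the core sequence $x_k=\mathtt x_0+\sum_{j<k}u_j$, we have

$$\mathtt x_k=x_k-\sum_{j=1}^k\Big(\sum_{i\ge j}r_i\Big)u_{k-j},$$

and similarly for $\mathtt y_k$. Thus (7) is a linear method with queries $(\mathtt x_k,\mathtt y_k)$ and $(\mathtt x_{k+o},\mathtt y_k)$ and weights $\Pi^1=(1,0)$, $\Pi^2=(0,1)$. The total coefficients are $A^1=(-\tau,-\tau')$ and $A^2=(o-\tau,-\tau')$, so

$$\lambda=o-1-\tau-\tau'.\tag{8}$$

Some lags are listed below, with $|\beta|<1$.

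| Optimizer of one player | Lag |
|---|---|
| Plain gradient step | $0$ |
| Heavy ball with momentum $\beta$ | $\beta/(1-\beta)$ |
| Nesterov momentum $\beta$, with the look-ahead points as iterates | $\beta^2/(1-\beta)$ |
| Optimistic gradient | $-1$ |
| Any of these, with gradients delayed by $d$ steps | add $d$ |

**Heavy-ball momentum** Simultaneous heavy ball always has $\lambda<0$. Alternating heavy ball with momenta $\beta_x,\beta_y$ has $\lambda>0$ exactly when $\beta_x+\beta_y<2\beta_x\beta_y$. A single negative momentum parameter can therefore offset the positive momentum of the opponent exactly when the latter is below $\frac13$.

For AltGDA-NeMo with stepsize $\eta_0$, we have $\eta=\eta_0/(1+|\beta|)$ and $\lambda=2|\beta|/(1+|\beta|)$. One triple $(\nu,M,\rho)$ serves for all $\beta\in[-\frac12,0)$. Theorem 4.1 thus applies in a triangle $\eta_0L\le c|\beta|$. As $\eta_0L\to0$, the worst-case sum of squared gradient norms is asymptotic to $(1+|\beta|)^3R^2/(2|\beta|\eta_0^2)$.

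**Other methods** The extragradient and proximal point methods both have $\lambda=1$. Alex-GDA has $\ell_x=\delta-1$ and $\ell_y=\gamma$. Hence, at small stepsizes, the bilinear condition $\gamma+\delta>2$ of Lee et al. (2024) suffices for all smooth convex-concave objectives.

**One player against any filter** Let the minimizer keep two buffers $b_k,m_k$, both initialized at zero and both entering with negative weights:

$$\begin{aligned}
u_k&=-\eta\nabla_xf(\mathtt x_k,\mathtt y_k)-\alpha m_k,&\qquad \mathtt x_{k+1}&=\mathtt x_k+2u_k-b_k,\\
b_{k+1}&=(1-\gamma)b_k+\gamma u_k,& m_{k+1}&=(1-\delta_k)m_k+\delta_ku_k.
\end{aligned}\tag{9}$$

**Corollary 6.1.** *For every $M_0\ge1$ and $\rho_0\in(0,1)$, there are $\gamma,\alpha,K,c_0,C_0>0$ with the following property. Let the minimizer run (9). Let the maximizer run the second line of (7), with either value of $o$ and any filter such that $\sum_jr_j'=1$ and $|r_j'|\le M_0\rho_0^j$. If $\eta L\le c_0$, then*

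$$\|\nabla f(\mathtt x_T,\mathtt y_T)\|^2\le\frac{C_0R^2}{\eta^2T^2}\qquad\text{for all }T\ge1.$$

*Proof.* The filter from $u$ to $\Delta\mathtt x$ in (9) has $r_0=2$ and $r_j=-\gamma(1-\gamma)^{j-1}$ for $j\ge1$. It sums to $1$ and has lag $-1/\gamma$. Choose $1/\gamma=2+M_0\rho_0/(1-\rho_0)^2\ge2+|\tau'|$. Then $\lambda\ge1$ by (8), and $(\nu,M,\rho)$ can be chosen to depend only on $(M_0,\rho_0)$. The buffer $m_k$ is the modification (4), so Theorem 4.4 applies. □

Corollary 6.1 has no analogue for general monotone operators. If $F(x,y)=(0,Jy)$, with $J$ a quarter turn of the plane, plain gradient steps in $y$ diverge whatever the other player does.

## 7 CONCLUSION

For the linear methods of Definition 3.1, the sign of the lead decides whether the rate $O(1/T)$ is attainable on smooth convex-concave problems. At small stepsizes, its size determines the constant. Both stabilization and optimal acceleration can be supplied by one player. We have not determined the largest admissible stepsize, nor which methods of zero lead converge at a slower rate. Constraints, gradient noise and the second-moment normalization of Adam are also outside our analysis.

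## A MISSING DETAILS AND PROOFS FOR SECTION 5

We use the normalization of Section 5.1 throughout the appendices. Since $\lambda\lesssim1$, the hypothesis $\varepsilon\le c\lambda$ makes both $\varepsilon$ and $\varepsilon/\lambda$ as small as needed.

### A.1 Elementary estimates

Let $e_k^i=z_k^i-z_k-A^iw_k$ and $\rho_1=(1+\rho)/2$.

**Lemma A.1.** *If $\varepsilon\le c$, then for $k\ge0$,*

$$\|w_k\|+\|z_k^i-z_k\|\lesssim n_k,\tag{10}$$

$$\|F(\hat z_k)+w_k\|+\|s_k^i-w_k\|\lesssim\varepsilon n_k,\qquad\|\Delta w_k\|\lesssim\varepsilon n_{k+1},\tag{11}$$

$$f(z_{k+1})-f(z_k)=\|v_k\|^2-\|u_k\|^2+O(\varepsilon n_k^2),\tag{12}$$

$$n_k^2\le C\theta^2\|z_k\|^2+\rho_1n_{k-1}^2\qquad\text{whenever }\alpha m_k=0,\tag{13}$$

$$\|e_k^i\|\lesssim\sum_{j\le k}\rho^{k-j}\Big(\sum_l\|s_j^l-w_j\|+\|w_j-w_{j-1}\|\Big)\lesssim\varepsilon n_k+\theta\rho^kR.\tag{14}$$

*Proof.* Since $\|s_{k-j}^l\|\le\rho^{-j/2}n_k$, equations (2b) and (2c) give (10).

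Next, $\alpha\|m_k\|\le\sqrt\alpha\,n_k$, so smoothness gives $s_k^i=-F(\hat z_k)+O(\varepsilon n_k)$. The same holds for $w_k=\sum_i\Pi^is_k^i$, which proves the first part of (11). The second part follows by comparing $k$ and $k+1$, using $\|F(z_{k+1})-F(z_k)\|\le\theta\|w_k\|$. A first-order expansion of $f$ at $z_k$, with (11), gives (12).

If $\alpha m_k=0$, then $\|s_k^i\|\le\theta\|z_k^i\|$, so $Q_k\lesssim\theta^2(\|z_k\|^2+n_k^2)$. Inserting this in $n_k^2=Q_k+\rho n_{k-1}^2$ gives (13) for small $\theta$. In particular, $\|w_0\|\lesssim n_0\lesssim\theta R$.

Finally,

$$e_k^i=\sum_l\sum_{j\ge0}A_j^{il}\big[(s_{k-j}^l-w_{k-j})+(w_{k-j}-w_k)\big].$$

Telescoping $w_{k-j}-w_k$ gives the first bound in (14). The second follows from (5), (11) and $\|w_0-w_{-1}\|\lesssim\theta R$. □

By (11), we also have

$$Q_k\lesssim\|w_k\|^2+\alpha\|m_k\|^2+\varepsilon^2n_k^2.\tag{15}$$

Let $1\le q\le\rho_1/\rho$. Exchanging the order of summation gives $\sum_{k<T}q^kn_k^2\lesssim\sum_{k<T}q^kQ_k$. Absorbing the last term of (15), we obtain

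$$\sum_{k<T}q^kn_k^2\lesssim\sum_{k<T}q^k\big(\|w_k\|^2+\alpha\|m_k\|^2\big).\tag{16}$$

For any $z$ with $F(z)=(g,h)$, convexity gives $\langle g,x\rangle\ge f(z)-f(0,y)+\frac{\bar\mu}2\|x\|^2$. Moreover, $f(0,y)\le-\frac{\bar\mu}2\|y\|^2$. Combining these and arguing symmetrically,

$$\langle g,x\rangle\ge f(z)+\frac{\bar\mu}2\|z\|^2,\qquad\langle h,y\rangle\ge-f(z)+\frac{\bar\mu}2\|z\|^2.\tag{17}$$

In particular,

$$|f(z)|\le\|F(z)\|\,\|z\|.\tag{18}$$

### A.2 Proofs of Proposition 5.1 and Corollary 5.2

*Proof of Proposition 5.1.* Write $F(z_k^i)=(g^i,h^i)$. Smoothness and (10) give

$$f(z_k^i)=f(z_k)+\langle g^i,x_k^i-x_k\rangle-\langle h^i,y_k^i-y_k\rangle+O(\theta n_k^2).$$

By (11) and (14), together with $\theta\rho^kRn_k\le\xi_k$,

$$-\langle h^i,y_k^i-y_k\rangle=a_i'\|v_k\|^2+O(\xi_k),\qquad-\langle g^i,x_k^i-x_k\rangle=a_i\|u_k\|^2+O(\xi_k).$$

Apply (17) at $z_k^i$, and use $\|z_k^i\|^2\ge\frac12\|z_k\|^2-Cn_k^2$ and $\bar\mu\le\theta$. We get

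$$\begin{aligned}
\langle g^i,x_k\rangle&\ge f(z_k)+a_i'\|v_k\|^2+\tfrac{\bar\mu}4\|z_k\|^2-C\xi_k,\\
\langle h^i,y_k\rangle&\ge-f(z_k)+a_i\|u_k\|^2+\tfrac{\bar\mu}4\|z_k\|^2-C\xi_k.
\end{aligned}$$

Multiply these by $\pi_i\ge0$ and $\pi_i'\ge0$, respectively, and sum over $i$. The function values cancel:

$$-\langle w_k,z_k\rangle-\alpha\langle m_k,x_k\rangle\ge\ell_x\|v_k\|^2+\ell_y\|u_k\|^2+\tfrac{\bar\mu}2\|z_k\|^2-C\xi_k.\tag{19}$$

We rewrite three parts of (19). First,

$$-\langle w_k,z_k\rangle=\tfrac12\|z_k\|^2-\tfrac12\|z_{k+1}\|^2+\tfrac12\|w_k\|^2.$$

Second, by (12),

$$\ell_x\|v_k\|^2+\ell_y\|u_k\|^2=\kappa\|w_k\|^2-\chi\big(f(z_{k+1})-f(z_k)\big)+O(\xi_k).$$

Third, let $\check x_k=x_k-\frac{k+K-1}Km_k$. Since $u_k=m_k+\Delta m_k/\delta_k$, we have $\Delta\check x_k=\frac{K-1}Km_k$. Therefore

$$\langle m_k,x_k\rangle=\frac{K}{2(K-1)}\big(\|\check x_{k+1}\|^2-\|\check x_k\|^2\big)+\frac{2k+K-1}{2K}\|m_k\|^2.$$

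The last coefficient is at least $1/(4\delta_k)$, because $K\ge2$. Substituting the three relations in (19) and using $\kappa-\frac12=\frac\lambda2$ proves (6).

If $f$ is bilinear, then (17) holds with equality and $\bar\mu=0$. For $\alpha=0$, every step above is then an equality up to $O(\xi_k)$. □

*Proof of Corollary 5.2.* Since $|f(z)|\le\frac\theta2\|z\|^2$, we have $\mathcal E_T\ge\frac14\|z_T\|^2$ and $\mathcal E_0\le(\frac12+C\varepsilon)R^2$. Sum (6) and apply (16) with $q=1$:

$$\mathcal E_T+\Big(\frac\lambda2-C\varepsilon\Big)\sum_{k=0}^{T-1}\|w_k\|^2+\frac\alpha8\sum_{k=0}^{T-1}\frac{\|m_k\|^2}{\delta_k}\le\Big(\frac12+C\varepsilon\Big)R^2.\tag{20}$$

For $\varepsilon\le c\lambda$, this gives the first and third bounds. The second follows from $\sum_kN_k^2\lesssim\sum_kQ_k\le\sum_kn_k^2$, (16) and (20). □

### A.3 Proof of Proposition 5.4

We first shift one player in time so that both have the same lead. Let $X=(\chi,0)$, and fix an integer $1\le S\lesssim1$ with $S\ge\max_i|A^i-X|$. Define

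$$p_k=z_k+Xw_k,\qquad\Phi_k=F(p_k),\qquad W_k=p_{k+2S}-p_k,\qquad\Gamma_k=\langle\Phi_{k+2S}-\Phi_k,W_k\rangle\ge0.$$

Fix $t\ge0$, and write $\|a\|_{(t)}=(\sum_{k\ge t}\|a_k\|^2)^{1/2}$ for a sequence $a$. Put

$$\mathcal G=\sum_{k\ge t}\big(\Gamma_k+\alpha\delta_k\|u_k-m_k\|^2\big),\qquad D=\|\Delta w\|_{(t)},\qquad H=\max_i\|s^i-w\|_{(t)},$$

$$\mathcal R=\sqrt\varepsilon\,\big(\sqrt{\mathcal G}+N_t\big)+\varepsilon(D+H).$$

The $k$th term of each sum is $O(N_k^2)$, so these quantities are finite by Corollary 5.2.

For two sequences, write $a\approx b$ if $\|a-b\|_{(t)}\lesssim\mathcal R$. This relation is preserved by addition, forward shifts, $\Delta$, and multiplication by playerwise scalars of size $O(1)$. Since $\Delta m_k=\delta_k(u_k-m_k)$ and $\delta_k\le1$, we have $\alpha\Delta m\approx0$.

**Step 1: the gradient is nearly affine near the trajectory.** Let $d_k=\sum_{|j|\le S}\|\Delta w_{k+j}\|$. For $|j|\le S$,

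$$p_{k+j}=p_k+jw_k+O(d_k).\tag{21}$$

Let $B$ be a playerwise scalar with $|B|\le S$. By (21), the point $p_k+Bw_k$ is within $O(d_k)$ of

$$p_{k-S}+\frac{S+B}{2S}\,(p_{k+S}-p_{k-S}).$$

Put $J_k=(\Phi_{k+S}-\Phi_{k-S})/(2S)$. Lemma 5.3 and smoothness give

$$F(p_k+Bw_k)=\Phi_{k-S}+(S+B^\dagger)J_k+O\big(\sqrt{\theta\Gamma_{k-S}}+\theta d_k\big).$$

By (5), $\sum_{k\ge t}\Gamma_{k-S}\lesssim\mathcal G+N_t^2$ and $\|d\|_{(t)}\lesssim D+N_t$. The error term is therefore $\approx0$. Subtracting the case $B=0$ yields

$$F(p+Bw)\approx\Phi+B^\dagger J.\tag{22}$$

Take $B=\pm1$ and use (21) to get $\Phi_{k+1}-\Phi_k\approx J_k$ and $\Phi_k-\Phi_{k-1}\approx J_k$. Shifting the second relation forward, we conclude that

$$\Delta\Phi\approx J,\qquad\Delta J\approx0.\tag{23}$$

**Step 2: a normal form for the method.** Consider the first bound in (14). By Young's convolution inequality, the terms with $j>t$ contribute $O(D+H)$ to $\|e^i\|_{(t)}$. By (5), the terms with $j\le t$ contribute $O(\rho^{k-t}N_t)$ to $\|e_k^i\|$ for $k\ge t$. Hence $\theta e^i\approx0$.

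Since $z^i=p+(A^i-X)w+e^i$, relation (22) gives

$$s^i\approx-\Phi-\alpha m-(A^i-X)^\dagger J,\qquad w\approx-\Phi-\alpha m-\Lambda J,\tag{24}$$

where

$$\Lambda=\sum_i\Pi^i(A^i-X)^\dagger=(\ell_x,\ \ell_y-\chi).$$

Apply $\Delta$ to the second relation in (24), and use (23) and $\alpha\Delta m\approx0$:

$$\Delta w\approx-J,\qquad\Delta^2w\approx0.\tag{25}$$

Subtracting the two relations in (24) now shows that $H\lesssim D+\mathcal R$. For small $\varepsilon$, we can thus remove $H$ from $\mathcal R$ at the cost of a constant factor. With $\mathcal D=\mathcal G+\lambda D^2$ and $\varepsilon\le\lambda$, this gives

$$\mathcal R^2\lesssim\varepsilon\,(\mathcal D+N_t^2).\tag{26}$$

Define $E_k=\Delta p_k+\alpha m_k+\Phi_k$ for $k\ge0$. Since $\Delta p=w+X\Delta w$ and $\Lambda+X=(\kappa,\kappa)$, relations (24) and (25) give

$$E\approx\kappa\,\Delta w.\tag{27}$$

Only the scalar $\kappa=(1+\lambda)/2$ appears in this normal form.

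**Step 3: the velocity potential.** Write $\overline a_k=\sum_{j=k}^{k+2S-1}a_j$, so that $\Delta\overline a_k=a_{k+2S}-a_k$ and $W=\overline{\Delta p}$. The definition of $E$ gives

$$\Gamma_k=\langle\Delta\overline E_k-\Delta W_k-\alpha\Delta\overline m_k,\ W_k\rangle.$$

We insert the elementary relations

$$\begin{aligned}
\langle\Delta\overline E_k,W_k\rangle&=\langle\overline E_{k+1},W_{k+1}\rangle-\langle\overline E_k,W_k\rangle-\langle\overline E_{k+1},\Delta W_k\rangle,\\
\langle\Delta W_k,W_k\rangle&=\tfrac12\|W_{k+1}\|^2-\tfrac12\|W_k\|^2-\tfrac12\|\Delta W_k\|^2,\\
\langle\Delta m_j,w_j\rangle&\ge\tfrac12\|m_{j+1}\|^2-\tfrac12\|m_j\|^2+\tfrac{\delta_j}2\|u_j-m_j\|^2.
\end{aligned}$$

For the potential

$$\mathcal V_k=\tfrac12\|W_k\|^2-\langle\overline E_k,W_k\rangle+\alpha S\sum_{j=k}^{k+2S-1}\|m_j\|^2,$$

they yield

$$\mathcal V_k-\mathcal V_{k+1}\ge\Gamma_k+\frac\lambda2\|\Delta W_k\|^2+\alpha\delta_k\|u_k-m_k\|^2-\zeta_k,\tag{28}$$

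where

$$\zeta_k=\|\overline E_{k+1}-\kappa\Delta W_k\|\,\|\Delta W_k\|+\alpha\sum_{j=k}^{k+2S-1}\|\Delta m_j\|\,\|W_k-2Sw_j\|.$$

By (25) and (27), we have $\Delta W\approx2S\Delta w$ and $\overline E_{k+1}\approx\kappa\Delta W_k$. Each of the vectors $\Delta W_k$ and $W_k-2Sw_j$ in $\zeta_k$ is a combination of $\Delta w_k,\dots,\Delta w_{k+2S}$ with coefficients of size $O(1)$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{k\ge t}\zeta_k\lesssim\mathcal RD,\qquad\text{and also}\qquad D\lesssim\|\Delta W\|_{(t)}+\mathcal R.\tag{29}$$

**Step 4: closing the estimate.** For $k\ge0$, the bounds (11) and smoothness give $\|E_k\|+\|W_k-2Sw_k\|\lesssim\varepsilon N_k$. Thus

$$\mathcal V_k=2S^2\|w_k\|^2+\alpha S\sum_{j=k}^{k+2S-1}\|m_j\|^2+O(\varepsilon N_k^2).\tag{30}$$

In particular, $|\mathcal V_k|\lesssim N_k^2\to0$. Sum (28) over $k\ge t$. Using (29), (26) and $D\le\sqrt{\mathcal D/\lambda}$, we obtain

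$$\mathcal D\lesssim N_t^2+\mathcal RD+\mathcal R^2\lesssim N_t^2+\sqrt{\varepsilon/\lambda}\,(\mathcal D+N_t^2).$$

For small $\varepsilon/\lambda$, it follows that $\mathcal D\lesssim N_t^2$ and $\sum_{k\ge t}\zeta_k\lesssim N_t^2$. This proves the bound on the sum in the proposition.

Summing (28) over a finite range now gives $\mathcal V_k\le CN_t^2$ for all $k\ge t$. By (15) and (30),

$$Q_k\lesssim N_t^2+\varepsilon N_k^2\qquad(k\ge t).$$

On the other hand, the definition of $N_k$ gives $N_k^2\le N_t^2+C\sup_{j\ge t}Q_j$ for $k\ge t$. This supremum is finite, so for small $\varepsilon$ the last two bounds imply $\sup_{k\ge t}N_k^2\lesssim N_t^2$. □

## B PROOFS OF THE CONVERGENCE UPPER BOUNDS

In the original units, the normalized quantity $\|F(\hat z_k)\|$ equals $\eta\|\nabla f(\hat z_k)\|$. By (10) and (11), it is $O(N_k)$.

### B.1 Convex-concave case

*Proof of Theorem 4.1.* Here $\alpha=0$ and $\varepsilon=\theta$. By (20), $\sum_k\|w_k\|^2\le(1+C\theta/\lambda)R^2/\lambda$. By (11) and (16), $\sum_k\|F(\hat z_k)\|^2\le(1+C\theta)\sum_k\|w_k\|^2$. This proves the first bound.

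Proposition 5.4 and Corollary 5.2 give

$$N_T^2\lesssim\frac1T\sum_{t=0}^{T-1}N_t^2\lesssim\frac{R^2}{\lambda T},\tag{31}$$

which proves the second. The derivation of (31) is also valid for $\alpha>0$.

For weak convergence, we use the lemma of Opial (1967). It states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak cluster points lie in the set.

By (6), $0\le\mathcal E_{k+1}\le\mathcal E_k+C\xi_k$ with $\sum_k\xi_k<\infty$, so $\mathcal E_k$ converges. By (18), $f(z_k)\to0$. Hence $\|z_k-z_*\|$ converges, and $z_*$ was an arbitrary saddle point. The operator $F$ is monotone and continuous, hence maximal monotone. Since $F(z_k)\to0$, every weak cluster point is a zero of $F$, that is, a saddle point. Finally, $\hat z_k-z_k\to0$ by (10). □

### B.2 Strongly-convex-strongly-concave case

*Proof of Theorem 4.2.* Again $\alpha=0$, so $\mathcal E_k=(\frac12+O(\theta))\|z_k\|^2\le\|z_k\|^2$. Let $q=(1-\bar\mu/2)^{-1}=1+O(\theta)$. By (6),

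$$\mathcal E_{k+1}\le q^{-1}\mathcal E_k-\frac\lambda2\|w_k\|^2+C\xi_k.$$

Multiply by $q^{k+1}$ and sum over $0\le k<T$. By (16) and $\theta\le c\lambda$, the terms $\theta n_k^2$ in $\xi_k$ are absorbed by the terms $\frac\lambda2\|w_k\|^2$. Hence $q^T\mathcal E_T\le\mathcal E_0+C\theta R^2$, and

$$\|z_T\|^2\le(1+C\theta)q^{-T}R^2.$$

For small $\theta$, we have $q\rho_1\le(1+\rho_1)/2$. Unrolling (13) then gives $n_T^2\lesssim\theta^2q^{-T}R^2$. By (10), $\|\hat z_T\|^2\le(1+C\theta)q^{-T}R^2\le2q^{-T}R^2$. □

### B.3 Acceleration

*Proof of Theorem 4.4.* Let $T\ge K$ and $I=\{T,\dots,2T-1\}$. On $I$, we have $K/(3T)\le\delta_k\le K/T$.

We first bound the steps of the minimizer. By Proposition 5.4 with $t=T$ and Corollary 5.2,

$$\sum_{k\in I}\|u_k-m_k\|^2\lesssim\frac{TN_T^2}{\alpha K},\qquad\sum_{k\in I}\|m_k\|^2\lesssim\frac{KR^2}{\alpha T}.$$

Up to a constant factor, the sum of these two bounds dominates $\sum_{k\in I}(\|u_k\|^2+\alpha\|m_k\|^2)$.

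We next transfer this to the maximizer. Proposition 5.4 gives $n_k\le N_k\lesssim N_T$ for $k\ge T$. By (18) and Corollary 5.2, $|f(z_T)|+|f(z_{2T})|\lesssim RN_T$. Summing (12) over $I$ therefore yields

$$\sum_{k\in I}\|v_k\|^2\le\sum_{k\in I}\|u_k\|^2+CRN_T+C\varepsilon TN_T^2.$$

Now use $RN_T\le TN_T^2/(\alpha K)+\alpha KR^2/T$, the bound $\alpha\le1$, and (15):

$$\sum_{k\in I}Q_k\lesssim\Big(\frac1{\alpha K}+\varepsilon\Big)TN_T^2+\frac{KR^2}{\alpha T}.$$

By Proposition 5.4 and the definition of $N_k$,

$$TN_{2T}^2\lesssim\sum_{k\in I}N_k^2\lesssim\sum_{k\in I}Q_k+N_T^2+N_{2T}^2\lesssim\sum_{k\in I}Q_k+N_T^2.$$

Since $1/T\le1/(\alpha K)$, we arrive at

$$N_{2T}^2\le C\Big(\frac1{\alpha K}+\varepsilon\Big)N_T^2+\frac{CK}\alpha\cdot\frac{R^2}{T^2}.$$

The constant in this inequality does not depend on $\alpha$ or $K$. Choose the constants of the theorem so that the coefficient of $N_T^2$ is at most $\frac18$. Then

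$$(2T)^2N_{2T}^2\le\frac12T^2N_T^2+\frac{CK}\alpha R^2.$$

For $T\le K$, the bound (31) and $\alpha\lesssim\lambda$ give $T^2N_T^2\lesssim KR^2/\alpha$. By induction, the same bound holds at $T=2^jK$ for all $j\ge0$, with a constant independent of $j$. Proposition 5.4 extends it to the times in between. □

## C ON THE CONVERGENCE LOWER BOUNDS

*Proof of Theorem 4.3.* After normalization, $f=\theta xy$, $\alpha=0$ and $\|F(z)\|=\theta\|z\|$.

We first show by induction that $n_k\le C_1\theta\|z_k\|$ for a constant $C_1$. This holds for $k=-1$. If it holds for $k-1$, then (10) gives $\|z_{k-1}\|\le(1+CC_1\theta)\|z_k\|$ for small $\theta$. By (13),

$$n_k^2\le\big(C+\rho_1C_1^2(1+CC_1\theta)^2\big)\theta^2\|z_k\|^2.$$

Since $\rho_1<1$, the induction closes once $C_1$ is chosen large and then $\theta$ small.

It follows that $R\le(1+C\theta)^k\|z_k\|$. For small $\theta$, this gives $\xi_k\lesssim(\theta^3+\theta\rho^k)\|z_k\|^2$. By (10), (11) and the definition of $\mathcal E_k$,

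$$\|\hat z_k\|=(1+O(\theta))\|z_k\|,\qquad\|w_k\|=(1+O(\theta))\,\theta\|z_k\|,\qquad\mathcal E_k=\big(\tfrac12+O(\theta)\big)\|z_k\|^2.$$

The equality case of Proposition 5.1 now reads

$$\frac{\mathcal E_{k+1}}{\mathcal E_k}=1-\lambda\theta^2+O(\theta^3+\theta\rho^k).$$

Taking logarithms and summing proves (3).

If $\lambda<0$ and $\theta$ is small compared with $|\lambda|$, the right side of (3) grows exponentially, which proves part 1. For part 2, take $\theta=T^{-1/3}$. For the first claim of part 3, take $\theta=(\lambda T)^{-1/2}$; the exponent in (3) is then at least $-1-o(1)$, uniformly in $k\le T$. In both cases, $\theta\le c$ and $\sigma=\theta/\eta\le L$ for large $T$. Finally, when $\lambda>0$ and $\theta$ is small compared with $\lambda$, summing the geometric upper and lower bounds in (3) gives

$$\sum_{k\ge0}\|\nabla f(\hat z_k)\|^2=\big(1+O(\theta/\lambda)\big)\frac{R^2}{\lambda\eta^2}.\qquad\square$$
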